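# The Convex Hull of ε-Optimal Storage Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is MDS coded and stored on $n$ nodes that fail independently, each with probability at least $q$. The allocations that lose the file with probability at most $\epsilon$ form a non-convex region, which is usually replaced by a convex subset derived from a tail bound. We ask how much reliability convexity has to cost. For $q,\epsilon\le 1/2$, we show that the failure probability on the convex hull of the region is $O(\epsilon(1/q+\ln(1/\epsilon)))$, for every number of nodes and every budget. In the worst case over systems this bound, capped at one, is attained up to an absolute constant. The Hoeffding, Chernoff and conditional value-at-risk regions can lose nearly the product of the two terms instead of their sum. The proof gives a randomized allocation algorithm with the same order of loss and no extra storage. Its running time is polynomial in the input length and $1/q$.

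## I. Introduction

We consider the heterogeneous storage model of Ntranos, Caire and Dimakis [1]. A file of unit size is encoded with an MDS code, and node $i$ stores an amount $x_i\ge0$ of coded data. Node $i$ survives with probability $p_i>0$, independently of the other nodes, and $Y_i$ is the indicator of its survival. The file is lost when the survivors hold less than one unit, which happens with probability
$$P_e(\mathbf x)=\mathbb P[\mathbf x\cdot Y<1].$$
Throughout, $q,\epsilon\in(0,1/2]$ and $p_i\le 1-q$ for all $i$. For a budget $T$, the region of $\epsilon$-optimal allocations is
$$\mathcal E_n(\mathbf p,T,\epsilon)=\{\mathbf x\in\mathbb R^n_+:\ \mathbf 1\cdot\mathbf x\le T,\ P_e(\mathbf x)\le\epsilon\}.$$

This region need not be convex, and [1] works with convex substitutes obtained from the Hoeffding and Chernoff bounds. Part of the resulting loss is due to the choice of bound, and part is due to convexity itself. We want to isolate the second part: *for which factors $\kappa$ is there a convex set between $\mathcal E_n(\mathbf p,T,\epsilon)$ and $\mathcal E_n(\mathbf p,T,\kappa\epsilon)$?* Equivalently, how unreliable can an average of many $\epsilon$-optimal allocations be?

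We show that the smallest factor that works for all $n$, $T$ and $\mathbf p$ as above is
$$\Theta\Big(\min\Big\{\frac1\epsilon,\ \frac1q+\ln\frac1\epsilon\Big\}\Big).$$
Section III gives the lower bound and Section IV the upper bound. Section V turns the upper bound into an algorithm and shows that the usual tail-bound regions do not attain it. Our constants are large, and we have not tried to optimize them.

## II. Optimization Problem

The allocation problem is
$$Q1:\qquad \text{minimize } P_e(\mathbf x)\quad\text{subject to}\quad \mathbf 1\cdot\mathbf x\le T,\ \ \mathbf x\ge0 .$$
Leong, Dimakis and Ho [2] studied it for identical nodes. The guarantees in [1] are upper bounds on $P_e$ that vanish as $n$ grows, provided the budget is large enough. Daskalakis et al. [3] gave an additive approximation scheme, whereas our question concerns relative error at arbitrarily small failure probabilities. Nemirovski and Shapiro [4] developed convex inner approximations for general chance constraints. Their family contains the Chernoff region, and its best member is the conditional value-at-risk (CVaR) region.

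Two elementary bounds hold for any joint law of the failures. Let $\mathbf x$ be a convex combination of $\epsilon$-optimal allocations.

- Whenever $\mathbf x$ fails, one of these allocations fails. By Carathéodory's theorem, $P_e(\mathbf x)\le(n+1)\epsilon$.
- For $s>1$, whenever $s\mathbf x$ fails, allocations of total weight at least $1-1/s$ fail. By Markov's inequality, $P_e(s\mathbf x)\le\epsilon s/(s-1)$. Xie and Ahmed [5] give algorithms with this kind of trade-off.

The first bound grows with $n$, and the second spends extra storage. Independence is needed to avoid both. Indeed, if exactly one uniformly random node survives, each allocation $\mathbf 1-\mathbf e_j$ fails with probability $1/n$, while their average always fails.

If $Y$ had a log-concave density, the factor would be at most $e$. This follows by applying Grünbaum's inequality [6], [7] to the mean of $Y$ conditioned on failure. For discrete product laws, one can try to reverse Chernoff's bound. This has been done for sums with no large term [8] and, with a loss of order $\sqrt n$, for halfspaces through suitable points [9]. Lemma 7 below shows that no converse to Chernoff's bound can give the correct order in both $q$ and $\epsilon$.

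## III. The Convex Hull of the Region

**Definition 1.** Let $\kappa(\epsilon,q)$ be the supremum of $P_e(\mathbf x)/\epsilon$ over all $n$, all $T$, all $\mathbf p\in(0,1-q]^n$ and all $\mathbf x\in\operatorname{conv}\mathcal E_n(\mathbf p,T,\epsilon)$.

Set
$$A=5000\lceil\log_2(2/\epsilon)\rceil,\qquad K=\frac{4000}{q}+1000A. \tag{1}$$

**Theorem 1.** *Let $q,\epsilon\in(0,1/2]$. For all $n$, $T$ and $\mathbf p\in(0,1-q]^n$,*
$$\operatorname{conv}\mathcal E_n(\mathbf p,T,\epsilon)\subseteq\mathcal E_n(\mathbf p,T,K\epsilon).$$
*Moreover, $\kappa(\epsilon,q)=\Theta(\min\{1/\epsilon,\ 1/q+\ln(1/\epsilon)\})$, with absolute implied constants.*

We start with the lower bound. Each of the two terms comes from its own example.

**Lemma 1.** $\kappa(\epsilon,q)\ge\frac17\min\{1/\epsilon,\ 1/q+\ln(1/\epsilon)\}$.

*Proof.* Let $\tilde q=\max\{q,\epsilon\}$, and let $r\ge0$ be the least integer with $\tilde q2^{-r}\le\epsilon$. Take $m=\lceil1/\tilde q\rceil$ nodes with failure probability $\tilde q$ and $r$ nodes with failure probability $1/2$. Store one unit on each of the latter and on one of the former. Each of these $m$ allocations is $\epsilon$-optimal. Their average fails with probability
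$$2^{-r}\big(1-(1-\tilde q)^m\big)\ge(1-1/e)\frac{\epsilon}{2\tilde q}.$$

Next, let $k$ be the least integer with $2^{-(k-1)}\le\epsilon$, and take $k$ nodes with $p_i=1/2$. The allocations $\mathbf 1-\mathbf e_j$ are $\epsilon$-optimal. Their average fails whenever at most one node survives, which has probability $(k+1)2^{-k}\ge\frac\epsilon4\log_2(1/\epsilon)$.

Hence $\kappa\ge0.3\max\{1/\tilde q,\ln(1/\epsilon)\}\ge\frac17(1/\tilde q+\ln(1/\epsilon))$, which implies the claim. ∎

The second example has a growing budget. The logarithm persists for identical nodes and any fixed budget in the high-reliability regime $pT>1$.

**Lemma 2.** *Let $p_i=p=1-q$ for all $i$, and let $T>1/p$. For every $\epsilon$ and all sufficiently large $n$, some $\mathbf x\in\operatorname{conv}\mathcal E_n(\mathbf p,T,\epsilon)$ has*
$$P_e(\mathbf x)\ge\frac{pq}{4\ln(1/q)}\,\epsilon\ln\frac1\epsilon .$$

*Proof.* Let $k$ be the least integer with $2q^{k-1}\le\epsilon$, and let $a=\min\{1,T-1/p\}/k$. Spread the amount $(1-a+\frac a{2k})/p$ evenly over the last $n-k$ nodes. For large $n$, the surviving part of it lies in $(1-a,\ 1-a+a/k)$ with probability at least $1-\epsilon/2$.

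Now store $a$ on all but one of the first $k$ nodes. Each of these $k$ allocations respects the budget and fails with probability at most $q^{k-1}+\epsilon/2\le\epsilon$. Their average stores $a-a/k$ on each of the first $k$ nodes. It therefore fails with probability at least $\frac12kpq^{k-1}\ge kpq\epsilon/4$. Finally, $k\ge\ln(1/\epsilon)/\ln(1/q)$. ∎

## IV. Separating an Unreliable Allocation

Given $\mathbf x$ with $P_e(\mathbf x)\ge K\epsilon$, we look for a vector $\mathbf z$ such that $\mathbf x\cdot\mathbf z<1$, while $\mathbf x'\cdot\mathbf z\ge1$ for $\epsilon$-optimal allocations $\mathbf x'$.

The log-concave case suggests the mean of $Y$ given that $\mathbf x$ fails. To see what goes wrong, take $p_i=1-q$ and $\mathbf x=\frac12\mathbf 1$. The conditional mean has $\mathbf 1\cdot\mathbf z<1$, although $P_e(\mathbf x)/P_e(\mathbf 1)$ is of order $n/q$. The rare outcome $Y=0$ pulls the mean across the threshold. We will confine such effects to a space of dimension $O(\ln(1/\epsilon))$ and remove them there by reweighting.

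### A. Two Probabilistic Tools

For an event $B$, the conditional law of $Y$ has relative entropy $\ln(1/\mathbb P[B])$ with respect to the original law. Since the original law is a product,
$$\sum_i \mathrm{KL}\big(\mathbb P[Y_i=1\mid B]\,\big\|\,p_i\big)\le\ln\frac1{\mathbb P[B]}. \tag{2}$$
We use this with the standard bounds $\mathrm{KL}(a\|p)\ge2(p-a)^2$ and $\mathrm{KL}(a\|p)\ge(p-a)^2/(2p)$, valid for $a\le p$.

The second tool says that an allocation which rarely falls short also falls short by little. Its proof adapts the swapping argument of Keller and Klein [10, Lemma 1.13]. The difference is that we need a bound only on the weights that survive in a typical outcome of $B$. We write $f_+$ and $f_-$ for the positive and negative parts of $f$.

**Lemma 3.** *Let $V$ have independent Bernoulli coordinates, and let $f(V)=\mathbf b\cdot V-\tau$ with $\mathbf b\ge0$. Let $B$ be an event of positive probability, and let $M\ge0$. Suppose that*
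$$\rho:=\frac{\mathbb P[f<0]}{\mathbb P[B]}\le\frac1{10},\qquad \mathbb P\big[\max_i b_iV_i>M\ \big|\ B\big]\le\frac14 .$$
*Then, with $G=\mathbb E[f_+\mid B]$, we have $\mathbb E[f_-\mid B]\le G/2+2\rho M$.*

*Proof.* Fix $\Delta>4G$ and let $B'=\{f<\Delta,\ \max_ib_iV_i\le M\}$. Markov's inequality gives $\mathbb P[B']\ge\mathbb P[B]/2$. Put $\phi(s)=\mathbb P[f<-s]$. We claim that
$$\phi(s+\Delta+M)\,\mathbb P[B']\le\phi(s)\,\phi(0)\qquad(s\ge0). \tag{3}$$

Take outcomes $v,v'$ with $f(v)<-s-\Delta-M$ and $v'\in B'$. Let $\sigma_k=\sum_{i\le k}b_i(v'_i-v_i)$. Choose the first $k$ with $\sigma_k\ge\Delta$, or the last index if there is none. Exchange the first $k$ coordinates of $v$ and $v'$ to obtain $\tilde v$ and $\tilde v'$.

The upward steps of $\sigma$ are at most $M$, so $\sigma_k<\Delta+M$ and $f(\tilde v)<-s$. Also $f(\tilde v')<0$, because either $f(\tilde v')\le f(v')-\Delta$ or $\tilde v'=v$. The exchange preserves the product of the two probabilities. It is injective, since the same stopping rule applied to the partial sums of $b_i(\tilde v_i-\tilde v'_i)$ recovers $k$. This proves (3).

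By (3), $\phi(s+\Delta+M)\le2\rho\,\phi(s)$. Therefore
$$\mathbb E[f_-\mid B]\le\frac1{\mathbb P[B]}\int_0^\infty\phi(s)\,ds\le\frac{\rho(\Delta+M)}{1-2\rho}.$$
Let $\Delta\downarrow4G$ and use $\rho\le1/10$. ∎

### B. The Cutting Procedure

We construct $\mathbf z$ from samples and approximate probabilities, so that the same proof will serve for the algorithm. Fix $\beta\in(0,1)$ and put
$$\ell=\ln\frac1\epsilon,\qquad\delta=\frac1K,\qquad\eta=\frac\delta n,\qquad N=\Big\lceil\frac{n+2+\log_2(1/\beta)}{\eta^2}\Big\rceil .$$
An *estimate* of $a\ge0$ is a deterministically chosen number in $[(1-\eta)a,\,a]$. For the purposes of Theorem 1, all estimates may be taken exact.

The input is an allocation $\mathbf x\ge0$ whose failure event $H=\{\mathbf x\cdot Y<1\}$ has probability $\alpha\ge\epsilon$.

**Step 1 (split the nodes).** Call node $i$ *weak* if $p_i\le1/2$. Call it *critical* if $p_i>1/2$ and the estimate of $\mathbb P[Y_i=1\mid H]$ is below $1/4$. Call the remaining nodes *strong*. Let $J$ be the set of weak nodes. Write $Y=(U,V)$, where $U$ consists of the critical coordinates, and define
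$$s(u)=1-\mathbf x_U\cdot u,\qquad F(s)=\mathbb P[\mathbf x_V\cdot V<s].$$
The law of $U$ given $H$ is $\pi(u)=\mathbb P[U=u]\,F(s(u))/\alpha$.

**Step 2 (sample).** Draw $u_1,\dots,u_N$ independently from a law on the support of $\pi$ that is within total variation distance $\eta$ of $\pi$. Let $\hat F_j$ be an estimate of $F(s(u_j))$, and discard $j$ if $\hat F_j<\epsilon/64$. Unless stated otherwise, $j$ ranges over the kept samples from now on.

**Step 3 (group).** Group the samples by the value of $\lfloor64\ln(1/\hat F_j)\rfloor$. Let $s_j$ be the least value of $s(u_k)$ in the group of $j$, and put
$$B_j=\{\mathbf x_V\cdot V<s_j\},\qquad v_j=\mathbb E[V\mid B_j].$$
Estimate the coordinates of $v_j$ once per group, obtaining $\hat v_j$. Set $z_j=(u_j,\hat v_j)$.

**Step 4 (reweight).** For weights $w_j$, write $\langle a_j\rangle=\frac1N\sum_jw_ja_j$ and $\theta=\langle z_j\rangle\in\mathbb R^n_+$. Find $w_j\in[0,1]$ such that
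$$\frac1N\sum_j(1-w_j)\le\frac1{16}, \tag{4}$$
$$w_k|h(z_k)|\le A\,\langle|h(z_j)|\rangle\quad\text{for all $k$ and all affine $h$}, \tag{5}$$
$$\sum_{i\in J}z_{ki}\Big(w_k-\frac{4A\theta_i}{p_i}\Big)_+\le\frac{w_k}{16}\quad\text{for all }k. \tag{6}$$
Output $\mathbf z=\theta/\langle1\rangle$. Abort if no such weights exist or if $\langle1\rangle=0$.

Since $s_j\le s(u_j)$ and $\hat v_j\le v_j$, every $z_j$ satisfies $\mathbf x\cdot z_j<1$. Hence any output satisfies
$$\mathbf x\cdot\mathbf z<1. \tag{7}$$
The grouping also gives
$$F(s_j)\ge\frac{\epsilon}{64},\qquad F(s_j)\ge e^{-1/64}(1-\eta)F(s(u_j))\ge\frac{31}{32}F(s(u_j)). \tag{8}$$

### C. The Choice of Weights

Condition (5) prevents a few samples from dominating any affine function. Condition (6) says that the weak nodes which survive in a sample of large weight are well represented in $\theta$. We obtain both from one potential function. Its determinant term is modeled on Lewis's change of density [11], the scatter estimators of Kent and Tyler [12], and Forster's transform [13].

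**Lemma 4.** *The vectors $(1,z_j)$ span a space of dimension $d\le73\ell+268$. Moreover, there is a set $J_0\subseteq J$ with $\sum_{i\in J_0}p_i\le8\ell+34$ such that $v_{ji}\ge p_i/4$ for all $j$ and all $i\in J\setminus J_0$.*

*Proof.* A critical node has $\mathbb P[Y_i=1\mid H]<0.26$, so it contributes more than $1/9$ to (2) with $B=H$. There are thus at most $9\ell$ critical nodes. There are at most $1+64\ln(64/\epsilon)\le64\ell+268$ groups. The critical coordinate vectors, together with one vector $(1,0,\hat v_j)$ per group, span all the $(1,z_j)$.

For a weak node $i$ and any $s$,
$$F(s)\le\mathbb P[\mathbf x_V\cdot V-x_iV_i<s]\le\frac{F(s)}{1-p_i}\le2F(s).$$
So $v_{ji}/p_i$ lies between $F(s_j-x_i)/F(s_j)$ and twice that number. Let
$$J^{(j)}=\{i\in J:\ F(s_j-x_i)<F(s_j)/4\}.$$
For $i\in J\setminus J^{(j)}$ we have $v_{ji}\ge p_i/4$. For $i\in J^{(j)}$ we have $v_{ji}\le p_i/2$, and so $\mathrm{KL}(v_{ji}\|p_i)\ge p_i/8$. By (2) and (8),
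$$\sum_{i\in J^{(j)}}p_i\le8\ln(64/\epsilon)\le8\ell+34 .$$
Each $J^{(j)}$ consists of the weak nodes whose $x_i$ lies above some level. These sets are therefore nested, and we take $J_0$ to be the largest. ∎

**Lemma 5.** *If at most $N/32$ samples are discarded, the procedure does not abort.*

*Proof.* Identify the span in Lemma 4 with $\mathbb R^d$, and let $\Phi_j$ correspond to $(1,z_j)$. For $\zeta>0$, put $\Gamma=\zeta I+\frac1N\sum_jw_j^2\Phi_j\Phi_j^{\mathsf T}$. Consider, over all positive weights,
$$\Psi(w)=\frac12\ln\det\Gamma+\sum_{i\in J_0}p_i\ln(\theta_i+\zeta)+\frac AN\sum_j(w_j-\ln w_j).$$
The first two terms are bounded below. The third tends to infinity when any weight tends to $0$ or $\infty$. So a minimizer exists, and there $\partial\Psi/\partial w_k=0$ reads
$$w_k^2\,\Phi_k^{\mathsf T}\Gamma^{-1}\Phi_k+w_k\sum_{i\in J_0}\frac{p_iz_{ki}}{\theta_i+\zeta}=A(1-w_k). \tag{9}$$
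Hence $w_k\le1$, and each of the two terms on the left is at most $A$. Summing (9) over $k$ gives
$$\frac AN\sum_k(1-w_k)\le d+\sum_{i\in J_0}p_i\le81\ell+302\le\frac A{16},$$
which is (4).

For affine $h$, write $h(z_j)=c\cdot\Phi_j$. The Cauchy–Schwarz inequality and (9) give
$$\big(w_kh(z_k)\big)^2\le A\,c^{\mathsf T}\Gamma c=\frac AN\sum_j\big(w_jh(z_j)\big)^2+A\zeta\|c\|^2 . \tag{10}$$
The inequality $(w-a)_+\le w^2/(4a)$ for $a>0$, together with (9), gives
$$\sum_{i\in J_0}z_{ki}\Big(w_k-\frac{4A(\theta_i+\zeta)}{p_i}\Big)_+\le\frac{w_k}{16}. \tag{11}$$

Let $\zeta\to0$ along a sequence on which the weights converge. In the limit (4) still holds, so $\langle1\rangle\ge29/32$. With $m=\max_kw_k|h(z_k)|$, inequality (10) yields $m^2\le Am\langle|h(z_j)|\rangle$, which is (5). For $i\in J\setminus J_0$, Lemma 4 gives $\theta_i\ge p_i/8$, so these nodes contribute nothing to (6). Thus (11) yields (6). ∎

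### D. Validity of the Cut

**Lemma 6.** *Let $\mathbf x'\ge0$ be fixed before sampling, with $P_e(\mathbf x')\le\delta\alpha$. With probability at least $1-\beta$, the procedure does not abort and $\mathbf x'\cdot\mathbf z\ge1$.*

*Proof.* **Accuracy of the sample.** Call $D\subseteq J$ *small* if $\sum_{i\in D}p_i\le3/4$, and let
$$f_D(y)=\sum_{i\notin D}x'_iy_i-1 .$$
All nodes of a small set fail with probability at least $1/4$, independently of $f_D(Y)$. Hence $\mathbb P[f_D<0]\le4\delta\alpha$.

Consider the following $[0,1]$-valued functions of $u$. The bounds on their means follow from the formula for $\pi$ and the definition of a strong node.

| Function | Mean under $\pi$ |
|---|---|
| indicator of $F(s(u))<\epsilon/63$ | at most $1/63$ |
| $\psi_i(u)=\mathbb P[V_i=1\mid \mathbf x_V\cdot V<s(u)]$, for $i$ strong | at least $1/4$ |
| $\min\{1,\ \mathbb P[f_D(u,V)<0]/F(s(u))\}$, for $D$ small | at most $4\delta$ |

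There are at most $2^{n+1}$ such functions. By Hoeffding's inequality, with probability at least $1-2^{n+2}e^{-2N\eta^2}\ge1-\beta$, each average over all $N$ samples is within $2\eta$ of the mean under $\pi$. Assume this from now on. Then at most $N/32$ samples are discarded, and Lemma 5 applies. Suppose, for a contradiction, that $\mathbf x'\cdot\mathbf z<1$.

**Emptying a few weak nodes.** Order $J$ by decreasing $x'_i\theta_i/p_i$. Let $D$ be the shortest initial segment with $\sum_{i\in D}p_i\ge1/4$, or $D=J$ if there is none. This set is small. Put
$$\gamma=\max_{i\in J\setminus D}\frac{x'_i\theta_i}{p_i},\qquad b_*=\max_{i\text{ strong}}x'_i ,$$
where an empty maximum is zero. Then $\sum_{i\in D}x'_i\theta_i\ge\gamma/4$. With $f=f_D$ and $h_j=f(z_j)$,
$$\langle h_j\rangle=\langle1\rangle(\mathbf x'\cdot\mathbf z-1)-\sum_{i\in D}x'_i\theta_i<-\frac\gamma4 . \tag{12}$$

Let $\rho_j=\mathbb P[f(u_j,V)<0]/F(s_j)$. By (8) and the accuracy of the sample,
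$$\frac1N\sum_j\min\{1,\rho_j\}\le\frac{32}{31}(4\delta+2\eta)\le7\delta. \tag{13}$$
Call $j$ *good* if $\rho_j\le1/10$, and *bad* otherwise. By (13), at most $70\delta N$ samples are bad. A subscript on $\langle\cdot\rangle$ restricts the sum to samples of that kind. Terms with $w_j=0$ are omitted.

**Good samples.** Let $j$ be good, with $w_j>0$. Write $f(u_j,V)=\mathbf b\cdot V-\tau_j$, and set
$$G_j=\mathbb E[f(u_j,V)_+\mid B_j],\qquad M_j=b_*+\frac{8A\gamma}{w_j}.$$
A coordinate with $b_i>M_j$ must be a weak node with $\theta_i/p_i<w_j/(8A)$. By (6), these nodes have $\sum_iz_{ji}\le1/8$, and hence $\sum_iv_{ji}\le1/4$. So Lemma 3 applies with $B_j$ and $M_j$, and gives
$$f(u_j,v_j)\ge G_j/2-2\rho_jM_j .$$

Since $1/10+1/4<1$, some outcome in $B_j$ has both $f\ge0$ and $\max_ib_iV_i\le M_j$. Thus $\tau_j\le nM_j$, and $\mathbf b\cdot v_j\le G_j+nM_j$. Replacing $v_j$ by $\hat v_j$ therefore lowers $f$ by at most $\delta(G_j+M_j)$. We obtain
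$$h_j\ge G_j/3-(2\rho_j+\delta)M_j. \tag{14}$$

Let $\xi=\langle(2\rho_j+\delta)M_j\rangle_{\rm good}$ be the total error. Since $w_jM_j\le b_*+8A\gamma$, inequality (13) gives
$$\xi\le15\delta\,(b_*+8A\gamma). \tag{15}$$
It remains to bound $\gamma$ and $b_*$ in terms of $\xi$.

**Bad samples.** By (12), $\langle|h_j|\rangle\le2\langle(h_j)_-\rangle$. Condition (5) then gives
$$\langle(h_j)_-\rangle_{\rm bad}\le70\delta A\,\langle|h_j|\rangle\le\tfrac12\langle(h_j)_-\rangle .$$
By (14), $\langle(h_j)_-\rangle_{\rm good}\le\xi$. Hence $\langle(h_j)_-\rangle\le2\xi$, and (12) yields
$$\langle(h_j)_+\rangle+\gamma/4<2\xi .$$
Using (14) once more, we conclude that
$$\xi>0,\qquad\gamma\le8\xi,\qquad\langle G_j\rangle_{\rm good}\le9\xi. \tag{16}$$

**Strong nodes.** Suppose $b_*>0$, and let $i$ be a strong node with $x'_i=b_*$. Changing $V_i$ from $1$ to $0$ shows that
$$\mathbb P[V_i=1,\ f(u_j,V)<b_*]\le\frac{p_i}{1-p_i}\,\mathbb P[f(u_j,V)<0]\le\frac{\rho_jF(s_j)}q .$$
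Hence $G_j\ge b_*(v_{ji}-\rho_j/q)$. By (8), $v_{ji}\ge\psi_i(u_j)-1/32$.

The average of $\psi_i$ over all $N$ samples is at least $1/4-2\eta$. Discarded samples remove at most $1/32$ from it, bad samples at most $70\delta$, and the weights at most $1/16$. With (13), this gives
$$\langle G_j\rangle_{\rm good}\ge b_*\Big(\frac18-72\delta-\frac{7\delta}q\Big)\ge\frac{b_*}9,$$
because $\delta\le q/4000$ and $q\le1/2$. By (16), $b_*\le81\xi$. This also holds if $b_*=0$.

**Conclusion.** Substituting these bounds into (15), and using $\delta A<1/1000$ and $\xi>0$, we get
$$\xi\le15\delta(81+64A)\,\xi\le975\,\delta A\,\xi<\xi ,$$
a contradiction. ∎

The parameter $q$ was needed only in the step on strong nodes. There, $\delta/q$ is subtracted from a constant and is never multiplied by $A$. This is why the two terms in $K$ add.

*Proof of Theorem 1.* Let $\mathbf x$ be a convex combination of $\mathbf x^{(1)},\dots,\mathbf x^{(m)}\in\mathcal E_n(\mathbf p,T,\epsilon)$. It respects the budget. Suppose that $P_e(\mathbf x)>K\epsilon$, and run the procedure with $\beta=1/(2m)$. By Lemma 6, with positive probability it outputs $\mathbf z$ with $\mathbf x^{(k)}\cdot\mathbf z\ge1$ for every $k$. Then $\mathbf x\cdot\mathbf z\ge1$, contradicting (7). Hence $\kappa\le\min\{1/\epsilon,K\}$, and Lemma 1 gives the matching lower bound. ∎

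## V. Approximation and Comparison with Tail Bounds

### A. A Cutting-Plane Approximation of Q1

The cuts can be computed efficiently, and they can be combined with any linear constraints, such as node capacities or prices. We use two published results.

1. For rational $\mathbf x\ge0$, $s$ and $\mathbf p$, the probability $\mathbb P[\mathbf x\cdot Y<s]$ can be computed within a factor $1\pm\eta$ in deterministic time polynomial in the input length and $1/\eta$ [14].
2. Given $n$ and $\varphi$, the ellipsoid method runs in oracle time polynomial in $n$ and $\varphi$ and has the following property. If each point that it queries is answered by a violated linear inequality of encoding length at most $\varphi$, then the returned inequalities have no common solution [15, Sections 6.4–6.5].

**Theorem 2.** *Let $q,\epsilon\in(0,1/2]$ and $\mathbf p\in(0,1-q]^n$ be rational. Let $\mathcal X\subseteq\mathbb R^n_+$ be a polytope given by rational inequalities, and suppose that some allocation in $\mathcal X$ has $P_e\le\epsilon$. A randomized algorithm, running in time polynomial in the input length and $1/q$, finds with probability at least $3/4$ an allocation $\mathbf x\in\mathcal X$ with*
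$$P_e(\mathbf x)\le2K\epsilon=O\big(\epsilon\,(1/q+\ln(1/\epsilon))\big).$$

*Proof.* We first implement the cutting procedure. Every quantity that it estimates is a ratio of probabilities covered by the first result above, possibly multiplied by some $p_i$. We sample from $\pi$ one coordinate at a time, using lower estimates of the conditional survival probabilities with relative error at most $\eta/n$. Since $H$ is a decreasing event, the sample lies in the support of $\pi$.

Step 4 is a linear program. Indeed, by comparing support functions, (5) is equivalent to the existence of numbers $c_{kj}$ with
$$w_k(1,z_k)=\sum_jc_{kj}(1,z_j),\qquad|c_{kj}|\le\frac{Aw_j}N .$$
Condition (6) becomes linear after introducing one variable for each positive part.

Every nonzero coordinate of $v_j$ is at least $\prod_i\min\{p_i,1-p_i\}$. The estimates can therefore be rounded to a number of bits that does not depend on $\mathbf x$. Consequently $\mathbf z$ has encoding length polynomial in the input length, $1/q$ and $\ln(1/\beta)$, uniformly in $\mathbf x$.

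Now run the ellipsoid method. If a queried point $\mathbf x$ is outside $\mathcal X$, return a violated inequality of $\mathcal X$. Otherwise compute a number in $[P_e(\mathbf x)/2,\,P_e(\mathbf x)]$. If it is at most $K\epsilon$, output $\mathbf x$. If not, run the cutting procedure and return the inequality $\mathbf x'\cdot\mathbf z\ge1$ in the variable $\mathbf x'$. By (7), the point $\mathbf x$ violates it.

Fix one $\mathbf x^*\in\mathcal X$ with $P_e(\mathbf x^*)\le\epsilon$. Each call uses fresh samples. By Lemma 6, it aborts or cuts off $\mathbf x^*$ with probability at most $\beta$. The number of calls is polynomial in the input length, $1/q$ and $\ln(1/\beta)$, so an inverse-polynomial $\beta$ makes the total error probability at most $1/4$. If no error occurs, $\mathbf x^*$ satisfies every returned inequality. By the second result above, the method must then stop with an output. ∎

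**Corollary 1.** *For a rational instance of $Q1$ with $\mathbf p\in(0,1-q]^n$ and optimal value $\epsilon^*$, a feasible allocation with $P_e=O(\epsilon^*(1/q+\ln(1/\epsilon^*)))$ can be found, with probability at least $3/4$, in time polynomial in the input length and $1/q$.*

*Proof.* If $\epsilon^*>1/2$, any allocation will do. Since $\epsilon^*\ge\prod_i(1-p_i)$, it suffices to run Theorem 2 for polynomially many values $\epsilon=2^{-k}$. When $\epsilon^*\le1/2$, one of them lies in $[\epsilon^*,2\epsilon^*]$. Among the outputs and the zero allocation, return the one with the smallest estimated failure probability. ∎

### B. Hoeffding, Chernoff and CVaR Regions

The scheme of [4] bounds $P_e(\mathbf x)$ by $\mathbb E\,\chi(\mathbf x\cdot Y)$, where $\chi:\mathbb R\to\mathbb R_+$ is convex and $\chi(s)\ge1$ for $s<1$. The choice $\chi(s)=e^{t(1-s)}$ gives the Chernoff relaxation of [1], and $\chi(s)=(1+t(1-s))_+$ gives CVaR. The Hoeffding bound is never smaller than the optimized Chernoff bound. The following example therefore applies to all three regions.

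**Lemma 7.** *Let $k\ge2$ nodes with failure probability $q$ store one unit each, and let all other nodes be empty. This allocation has $P_e(\mathbf x)=\epsilon:=q^k$, but every $\chi$ as above satisfies*
$$\mathbb E\,\chi(\mathbf x\cdot Y)\ge\epsilon\cdot\frac{\ln(1/\epsilon)}{2q\ln(1/q)} .$$

*Proof.* By continuity, $\chi(1)\ge1$. The expectation is thus at least the probability that exactly one of the $k$ nodes survives, which is $k(1-q)q^{k-1}\ge\epsilon k/(2q)$. ∎

For example, take $q=1/k$, $\epsilon=k^{-k}$ and $T=k$. To contain $\mathcal E_n(\mathbf p,T,\epsilon)$, each of these regions must be taken at a level of at least $k^2\epsilon/2$, however its parameter $t$ is tuned. By Theorem 1, the failure probability on the whole convex hull is only $O(k\ln k)\,\epsilon$.
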